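# Short Proofs of the Hardness of K-Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The K-subspaces problem asks for K linear subspaces of prescribed dimensions that minimize the total squared distance from the data points to their nearest subspaces. Tao and Balzano proved that deciding whether the optimum is 0 is NP-complete for two subspaces of equal dimension, and that the problem is APX-hard when all subspaces have a fixed dimension $r$. This note gives short proofs of both theorems. For two subspaces, we reduce directly from CLIQUE, using 0/1 data with at most two ones each. The analysis only counts the coordinate vectors that a subspace contains. For fixed $r$, we take the signed incidence vectors of a graph as the data. They give APX-hardness for $r=1$, and hardness of approximation within any finite factor for every $r\ge 2$.

## 1 Problem Formulation

Let $\mathcal X$ be a set of $N$ points in $\mathbb R^D$ with rational coordinates. We wish to split $\mathcal X$ into $K$ clusters, each close to a linear subspace.

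**Definition 1.** An instance of the *K-Subspaces* (KSS) problem consists of $\mathcal X$ and positive integers $r_1,\dots,r_K\le D$. A solution is a partition $C_1,\dots,C_K$ of $\mathcal X$ together with linear subspaces $\mathcal S_1,\dots,\mathcal S_K$ such that $\dim\mathcal S_k=r_k$. Its cost is

$$\sum_{k=1}^K\sum_{x\in C_k}\operatorname{dist}(x,\mathcal S_k)^2,$$

and OPT denotes the minimum cost.

If the columns of $U_k$ are an orthonormal basis of $\mathcal S_k$, then $\operatorname{dist}(x,\mathcal S_k)=\|x-U_kU_k^\top x\|_2$, so this is the objective of Tao and Balzano [13]. Throughout, $r_1=\dots=r_K=r$. To show that approximation within a factor $\alpha$ is NP-hard, we show that it is NP-hard to distinguish $\mathrm{OPT}\le t$ from $\mathrm{OPT}>\alpha t$ for a given $t\ge0$.

We have $\mathrm{OPT}=0$ exactly when $\mathcal X$ lies in a union of $K$ subspaces of dimension $r$. This question is in NP: given the partition, Gaussian elimination checks that each cluster has rank at most $r$.

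Section 2 proves the main result of [13] (Theorem 4 and Corollary 5 there), and Section 3 proves its results for fixed $r$ (Theorems 7 and 8 there). We assume only the hardness of three classical graph problems, each stated where it is used.

## 2 Inapproximability for Two Subspaces

The proof in [13] has two stages. Following Marx [9] and Feige and Mahdian [5], it guesses a vertex of the clique and reduces CLIQUE to a balanced vertex separator problem. It then encodes that problem by vectors, and recovers a separator by computing the rank of each cluster. We borrow from it the idea of one coordinate per vertex and per edge, with the vertex coordinates tied together in pairs. Our observation is that the clique can then be read off from the two subspaces, with no separator, no guessed vertex and no rank computation.

Two other lines of work are close. Bentert et al. [4, Theorem 2] show that covering points by two affine hyperplanes is NP-hard, which gives hardness for $K=2$ after a coordinate 1 is appended to each point. (We compare with that paper only at the level of its statement.) In phase retrieval it is known that $2D-1$ vectors lie in two linear hyperplanes exactly when some $D$ of them are dependent [3]. Khachiyan [8] showed that detecting $D$ dependent vectors in a given set is NP-hard, by encoding subset sums with exponentially large entries. The proof below uses none of these results, and its entries are 0 and 1.

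**Theorem 2** (Karp [7])**.** *Given a simple graph $G=(V,E)$ and an integer $1\le\ell\le|V|$, it is NP-complete to decide whether $G$ has a clique on $\ell$ vertices.*

We now prove the main theorem. As in [13], the dimension $r$ grows with the instance.

**Theorem 3.** *For $K=2$ and $r_1=r_2=r$, it is NP-complete to decide whether $\mathrm{OPT}=0$. This holds even when every datum is a 0/1 vector with at most two ones.*

*Proof.* Membership in NP was shown in Section 1. Let $(G=(V,E),\ell)$ be a CLIQUE instance.

We may assume that $|V|+|E|=\ell^2$. Indeed, if $G$ has $n$ vertices, add $3n$ vertices adjacent to each other and to all the old ones, and increase $\ell$ by $3n$. Now $|V|+|E|\le 8n^2+2n<(3n+1)^2\le\ell^2$, and we add isolated vertices until $|V|+|E|=\ell^2$. Neither step changes the answer.

Set
$$q=\binom{\ell}{2},\qquad r=\ell+q=|V|+|E|-q .$$
Write the standard basis of $\mathbb R^{V\cup E}$ as $e_v$ for $v\in V$ and $f_{uv}$ for $uv\in E$, and let $W=\operatorname{span}\{e_v:v\in V\}$. The data are

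- $e_v$ for each vertex $v$, and $e_u+e_v$ for each pair of distinct vertices $u,v$;
- $f_{uv}$, $\;f_{uv}+e_u$ and $f_{uv}+e_v$ for each edge $uv$.

*Completeness.* Suppose $G$ has a clique on $\ell$ vertices. Let $\mathcal S_2$ be spanned by the basis vectors of its $\ell$ vertices and $q$ edges. Let $\mathcal S_1$ be spanned by $W$ and the basis vectors of the other $|E|-q$ edges. Both subspaces have dimension $r$. The data of the clique edges lie in $\mathcal S_2$, and all other data lie in $\mathcal S_1$.

*Soundness.* Suppose two $r$-dimensional subspaces $\mathcal S_1,\mathcal S_2$ cover the data.

One of them contains $W$, by the usual argument that a vector space is not a union of two proper subspaces. Namely, if $e_u\notin\mathcal S_1$ and $e_v\notin\mathcal S_2$, then $e_u\in\mathcal S_2$ and $e_v\in\mathcal S_1$, so $u\neq v$ and the datum $e_u+e_v$ lies in neither subspace. Say $W\subseteq\mathcal S_1$.

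Then $\mathcal S_1$ contains at most $r-|V|=|E|-q$ of the vectors $f_{uv}$, so we can choose $q$ edges with $f_{uv}\notin\mathcal S_1$. The three data of a chosen edge differ from $f_{uv}$ by vectors of $W$, so none of them lies in $\mathcal S_1$. All three therefore lie in $\mathcal S_2$, which gives $f_{uv},e_u,e_v\in\mathcal S_2$.

Since $\dim\mathcal S_2=q+\ell$, the $q=\binom\ell2$ chosen edges have at most $\ell$ endpoints in total. Hence they form a clique on $\ell$ vertices. □

Taking the threshold $t=0$ gives the following.

**Corollary 4.** *For $K=2$, it is NP-hard to approximate KSS within any finite factor $\alpha$, even one that depends on $D$, $N$ and $r$.*

## 3 Inapproximability for Fixed Dimension

One data set serves for every $r$. Given a simple graph $G=(V,E)$, orient its edges arbitrarily. For an edge $a$ with tail $u$ and head $v$, put
$$x_a=e_v-e_u\in\mathbb R^V,\qquad\text{and let}\qquad \mathcal X_G=\{x_a:a\in E\}.$$
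We identify clusters with sets of edges. Reversing an edge only changes the sign of its datum, so the orientation affects no distance to a subspace.

### 3.1 The Result for $r=1$

In [13] this case is reduced from $K$-means, whose APX-hardness is due to Awasthi et al. [2]. We bypass $K$-means by adapting the idea of [2]: edges become data, stars are the cheapest clusters, and a vertex cover of size $K$ gives cost $|E|-K$. That paper uses the vectors $e_u+e_v$ and needs triangle-free graphs. Signed vectors remove this need. They also appear in the NP-hardness proof for two lines by Razaviyayn, Tseng and Luo [12].

Call a set of edges a *star* if some vertex belongs to all of them. The empty set counts as a star. Part 2 of the next lemma is a standard bound on the largest Laplacian eigenvalue, and we prove it along with the rest.

**Lemma 5.** *Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge1$, and let $c=1/(8\Delta)^2$. For a set $F$ of $m$ edges, let $\phi(F)$ be the minimum of $\sum_{a\in F}\operatorname{dist}(x_a,\mathcal S)^2$ over all one-dimensional subspaces $\mathcal S$. Then*

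1. *$\phi(F)\le m-1$ if $F$ is a nonempty star;*
2. *$\phi(F)\ge m-1$ for every $F$;*
3. *$\phi(F)\ge m-1+cm$ if $F$ is not a star.*

*Proof.* The line spanned by a unit vector $\mu$ has cost $2m-\lambda$, where $z_a=\mu^\top x_a$ and $\lambda=\sum_{a\in F}z_a^2$.

For 1, orient all edges toward the center of the star and let $s=\sum_{a\in F}x_a$. Then $s^\top x_a=m+1$ for each $a\in F$, and $\|s\|^2=m(m+1)$. So $\mu=s/\|s\|$ gives $\lambda=m+1$.

For 2 and 3, take an optimal $\mu$ and orient the edges so that every $z_a\ge0$. Let $P$ be the set of ordered pairs $(a,b)\in F^2$ with the same head or the same tail, including the pairs with $a=b$. The product $x_a^\top x_b$ is 2 if $a=b$, is 1 for the other pairs in $P$, and is at most 0 outside $P$. Two applications of the Cauchy–Schwarz inequality give
$$\lambda^2=\Big(\mu^\top\sum_{a\in F} z_ax_a\Big)^2\le\Big\|\sum_{a\in F} z_ax_a\Big\|^2\le\lambda+\sum_{(a,b)\in P}z_az_b\le\lambda+\lambda\sqrt{|P|}.$$
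Thus $\lambda\le1+\sqrt{|P|}$, that is,
$$\phi(F)\ge m-1+\big(m-\sqrt{|P|}\big).\tag{1}$$
Since $|P|\le m^2$, this proves 2.

Now suppose $F$ is not a star, so $m\ge2$. We claim that $P\ne F^2$. Otherwise, take two distinct edges. By symmetry we may assume that they have the same head $v$, and hence different tails. No edge can share its tail with both, so every edge has head $v$, a contradiction.

As $P$ is symmetric and contains the diagonal, it follows that $|P|\le m^2-2$. If $m\le8\Delta$, this gives $m-\sqrt{|P|}\ge1/m\ge cm$. If $m>8\Delta$, then $|P|\le2\Delta m\le m^2/4$, so $m-\sqrt{|P|}\ge m/2\ge cm$. In both cases (1) proves 3. □

Let $\tau(G)$ be the minimum size of a vertex cover of $G$. We use the following standard consequence of the PCP theorem.

**Theorem 6** ([1, 11])**.** *There are constants $\Delta\in\mathbb Z^+$ and $\delta>0$ such that, given a simple graph $G$ of maximum degree at most $\Delta$ and a positive integer $K$, it is NP-hard to distinguish $\tau(G)\le K$ from $\tau(G)>(1+\delta)K$.*

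**Theorem 7.** *There is a constant $\varepsilon>0$ such that KSS with $r=1$ is NP-hard to approximate within a factor $1+\varepsilon$.*

*Proof.* Take $(G,K)$ as in Theorem 6. We may assume $K\le|E|\le\Delta K$, since $|E|<K$ implies $\tau(G)\le K$, while $|E|>\Delta K$ implies $\tau(G)>K$. The KSS instance is $\mathcal X_G$ with $K$ lines.

If $\tau(G)\le K$, then $E$ splits into at most $K$ nonempty stars. By splitting further we get exactly $K$. Part 1 of Lemma 5 gives $\mathrm{OPT}\le|E|-K$.

If $\tau(G)>(1+\delta)K$, take an optimal partition, and let $h$ be the total number of edges in clusters that are not stars. One center for each star and one endpoint for each of these $h$ edges form a vertex cover. So $\tau(G)\le K+h$, and $h>\delta K\ge\delta|E|/\Delta$. Parts 2 and 3 of Lemma 5 give
$$\mathrm{OPT}\ge|E|-K+ch>\Big(1+\frac{c\delta}{\Delta}\Big)(|E|-K).$$
The theorem follows with $\varepsilon=c\delta/\Delta$. □

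### 3.2 The Result for Every Fixed $r\ge2$

For these dimensions, [13] proves APX-hardness by placing copies of a $K$-means instance on a lattice and estimating the position of each subspace. No estimates are needed, because deciding whether the optimum is 0 is already hard. For $r=2$, this also follows from the hardness of covering planar points by lines, due to Megiddo and Tamir [10]. The argument below treats all $r\ge2$ at once.

**Theorem 8.** *For every fixed $r\ge2$, it is NP-complete to decide whether $\mathrm{OPT}=0$. Consequently, KSS with this $r$ is NP-hard to approximate within any finite factor, and in particular within $1+\varepsilon$ for every $\varepsilon>0$.*

**The construction.** We reduce from the following problem.

**Theorem 9** (Holyer [6])**.** *For every fixed $n\ge3$, it is NP-complete to decide whether the edges of a simple graph can be partitioned into complete subgraphs on $n$ vertices.*

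Take $n=r+1$, and let $G=(V,E)$ be an instance. We may assume that $K=|E|/\binom{r+1}{2}$ is a positive integer, as the answer is immediate otherwise. The KSS instance is $\mathcal X_G$ with $K$ subspaces of dimension $r$.

**The idea of the proof.** An $r$-dimensional subspace holds at most $\binom{r+1}2$ of the data, and only a complete subgraph reaches this bound. Our choice of $K$ forces every cluster to reach it.

**The proof.** The data of a connected graph on $n$ vertices span a space of dimension $n-1$. Indeed, signed sums along paths give every difference $e_v-e_u$, so the span consists of the vectors supported on those vertices whose coordinates sum to 0.

If $E$ splits into complete subgraphs on $r+1$ vertices, then there are $K$ of them and each spans dimension $r$. Hence $\mathrm{OPT}=0$.

Conversely, take a solution of cost 0. Let $F$ be a cluster, and let $n_1,n_2,\dots\ge2$ be the numbers of vertices in the connected components formed by its edges. Different components use disjoint coordinates, so $\sum_i(n_i-1)\le r$. In particular each $n_i\le r+1$, and
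$$|F|\le\sum_i\frac{n_i(n_i-1)}2\le\frac{r+1}2\sum_i(n_i-1)\le\binom{r+1}2.\tag{2}$$
The $K$ clusters contain $K\binom{r+1}2$ edges in total, so equality holds throughout (2) for each of them. The three equalities say, in order, that every component is complete, that every component has $r+1$ vertices, and that there is exactly one component. Thus the clusters partition $E$ into complete subgraphs on $r+1$ vertices. Together with membership in NP, this proves Theorem 8. □

Theorems 7 and 8 together give the hardness of $(1+\varepsilon)$-approximation for every fixed $r\ge1$.
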